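# The Price of Pairwise Probabilities: Tight Query Bounds for Active Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Active clustering methods such as A3S select queries from estimated pairwise probabilities. We determine how the accuracy of these estimates limits every algorithm that has no other side information. In our model the labels are independent, the oracle is always correct, and every nonzero class probability is at least $1/L$, with $L$ a large power of two. Expected class sizes are within a factor of two of their average, which is at least $L^4$. The pairwise probabilities are known up to a worst-case relative error $\varepsilon\le 1/2$.

We prove that the minimax number of queries per sample is $\Theta(L+\varepsilon L^2)$ for every target expected normalized mutual information (NMI) in $[0.9,1]$. If no class probability exceeds $32/L$, exact recovery has the same cost, but the cost of NMI $0.9$ jumps from $\Theta(L)$ to $\Theta(L^{3/2})$ as $\varepsilon$ changes by a constant factor around $L^{-1/2}$. Finally, ranking clusters by a sample's own pairwise probabilities, as the A3S scores do, takes $\Omega(L^2)$ queries per placed sample in the worst case, even when $\varepsilon=0$.

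## 1. Introduction

Active clustering recovers the classes of a dataset by asking an oracle whether two samples are must-linked or cannot-linked. Without side information, $N$ samples in $K$ classes require $\Theta(NK)$ queries in the worst case (Davidson et al., 2014). Practical methods spend far less because the features already rule out most classes for each sample.

A3S (Deng et al., 2024) summarizes the features by estimated *pairwise probabilities* that two samples share a class. It combines these into an aggregation probability for two clusters, and ranks cluster pairs by expected NMI gain. In Section 3.4 of their paper, Deng et al. ask how the quality of the estimates affects the method, and observe on one dataset that better estimates speed up convergence. This leaves two questions. How many queries does a given accuracy force on any method? Do the A3S scores make full use of that accuracy?

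We study both questions when the features leave at most $L$ plausible classes per sample. If those classes were known, about $L$ queries per sample would be the right cost. Pairwise probabilities, however, are only inner products of class posteriors. A shared plausible class may add as little as $1/L^2$ to an inner product, and a small error can erase that contribution.

Our contributions hold for independent labels, a correct oracle, and balanced classes of average size at least $L^4$ (Definition 2.1):

- **A tight bound.** With relative error $\varepsilon\le1/2$, the minimax cost is $\Theta(L+\varepsilon L^2)$ queries per sample. The lower bound holds for all adaptive randomized algorithms and already at NMI $0.9$. A polynomial-time algorithm matches it with exact recovery.

- **A jump for flat posteriors.** If all class probabilities are at most $32/L$, then NMI $0.9$ costs $\Theta(L)$ for $\varepsilon\le 1/(2000\sqrt L)$ and $\Theta(\varepsilon L^2)$ for $\varepsilon\ge128/\sqrt L$. Exact recovery still costs $\Theta(L+\varepsilon L^2)$.

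- **A gap for the A3S scores.** Suppose the probabilities are exact and all other samples are correctly clustered. Any ranking based on one sample's own pairwise probabilities still needs $\Omega(L^2)$ queries on average to place it, on some instance. Our algorithm clusters that entire instance with $O(L)$ queries per sample.

## 2. Methodology

### 2.1 Notation and Definition

Throughout, $L$ is a power of two larger than an absolute constant, and $0\le\varepsilon\le1/2$. Logarithms are natural, implied constants are absolute, and $o(1)$ refers to $L\to\infty$.

**Definition 2.1 (Instance).** An instance consists of distributions $p_1,\dots,p_N$ on $[K]$, called posteriors, such that:

- **(A1)** every nonzero $p_i(c)$ is at least $1/L$;
- **(A2)** every expected class size $s_c=\sum_i p_i(c)$ lies in $[N/(2K),\,2N/K]$;
- **(A3)** $N\ge KL^4$.

It is *flat* if also $p_i(c)\le32/L$ for all $i,c$. The labels $y_i\sim p_i$ are independent and define the true clustering $C$. A query $(i,j)$ reveals whether $y_i=y_j$.

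**Definition 2.2 (Estimate).** Let $P_{ij}=\langle p_i,p_j\rangle$, which equals $\mathbb P(y_i=y_j)$ for $i\ne j$. An $\varepsilon$-estimate is a symmetric matrix $\hat P$ with zero diagonal, fixed before the labels are drawn, such that $|\hat P_{ij}-P_{ij}|\le\varepsilon P_{ij}$ for all $i\ne j$.

**Definition 2.3 (Query Complexity).** An algorithm receives $\hat P,K,L,\varepsilon$, makes adaptive and possibly randomized queries, and outputs a clustering $\Omega$. Its quality is
$$\mathrm{NMI}=\frac{2\,\mathbb I(\Omega;C)}{\mathbb H(\Omega)+\mathbb H(C)},$$
read as $1$ if both entropies vanish. Consider the algorithms with $\mathbb E[\mathrm{NMI}]\ge\nu$ on every instance and every $\varepsilon$-estimate. We write $\mathcal Q(\nu)$ for the infimum of their worst-case expected number of queries, divided by $N$. We define $\mathcal Q_{\rm flat}(\nu)$ in the same way over flat instances. The case $\nu=1$ is exact recovery.

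**Definition 2.4 (Row-Local Rule).** Suppose that all samples except $i$ are correctly clustered. A row-local rule receives the clusters in random order, each described only by the multiset $\{P_{ij}:j\in w\}$. It orders them, possibly at random, and queries $i$ against them in that order until it obtains a must-link.

The aggregation probability and expected NMI gain that A3S assigns to a pair $(\{i\},w)$ depend on $w$ only through this multiset (Deng et al., 2024, Eqs. (2) and (4)). Ranking by either score is therefore row-local. So is ranking by single, average or complete linkage.

### 2.2 Theoretical Analysis

**Theorem 2.5 (Price of Pairwise Probabilities).** *For every $\nu\in[0.9,1]$,*
$$\mathcal Q(\nu)=\Theta(L+\varepsilon L^2).$$

The $\Omega(L)$ term persists even if the posteriors are known (Section 3.1). In the minimax sense, pairwise probabilities are thus as useful as posteriors exactly when $\varepsilon=O(1/L)$. A constant relative error squares the cost.

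**Theorem 2.6 (Jump for Flat Posteriors).**

1. $\mathcal Q_{\rm flat}(1)=\Theta(L+\varepsilon L^2)$.
2. *If $\varepsilon\ge128/\sqrt L$, then $\mathcal Q_{\rm flat}(\nu)=\Theta(\varepsilon L^2)$ for every $\nu\in[0.9,1]$.*
3. *If $0.9\le\nu\le1-192\,\varepsilon\sqrt L-3/L$, then $\mathcal Q_{\rm flat}(\nu)=\Theta(L)$.*

Take $\nu=0.9$. The cost is $\Theta(L)$ at $\varepsilon=1/(2000\sqrt L)$ and $\Theta(L^{3/2})$ at $\varepsilon=128/\sqrt L$. A constant-factor improvement of the estimates can therefore save a factor of order $\sqrt L$.

**Theorem 2.7 (Limit of Row-Local Rules).** *For every row-local rule there is a flat instance on which, given the exact probabilities, the rule makes at least $L^2/2000$ expected queries to place a uniformly chosen sample.*

Section 2.3 gives the algorithms and Section 3 constructs the hard instances. The remaining proofs are in Appendix A.

### 2.3 Algorithms That Match the Lower Bounds

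Both algorithms maintain *groups* of must-linked samples. The first member of a group is its representative. Querying a group means querying its representative.

#### 2.3.1 Ranking with Cannot-Links

Our first algorithm lets each answer change the scores of later samples. It is a ranking perceptron in the style of Crammer and Singer (2003), with each estimate rounded in the optimistic direction.

> **Algorithm 1.** Process the samples in uniformly random order. All coefficients $\alpha_{jc}$ start at zero. For sample $i$:
>
> 1. Call a group a *candidate* if its representative $j$ has $\hat P_{ij}>0$.
> 2. Give each candidate $c$ the score
> $$S_i(c)=\sum_{j\text{ earlier}}\frac{\alpha_{jc}\,\hat P_{ij}}{1-\varepsilon\,\mathrm{sgn}(\alpha_{jc})}.$$
> 3. Query the candidates in decreasing order of score until a must-link occurs.
> 4. If it occurs at group $y$ after cannot-links with a set $B_i$ of groups, add $i$ to $y$. Set $\alpha_{iy}=|B_i|$, and $\alpha_{ic}=-1$ for $c\in B_i$.
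> 5. If none occurs, open a new group with representative $i$.

**Proposition 2.8 (Exact Recovery).** *On every instance and $\varepsilon$-estimate, Algorithm 1 outputs $C$ and makes at most $(27L+32\varepsilon L^2)N$ expected queries.*

#### 2.3.2 Spectral Ranking from Seeds

For flat instances, we cluster a small random subset and extend its labels by least squares.

> **Algorithm 2.**
>
> 1. Make each sample a *seed* independently with probability $1/L$.
> 2. Process the seeds in index order. Query seed $i$ against all representatives $j$ with $\hat P_{ij}>0$, and open a new group if none matches.
> 3. Form $Z\in\mathbb R^{N\times K}$ with one column per group, padded with zero columns. Set $Z_{ic}=L$ if $i$ is a seed in group $c$, and $Z_{ic}=0$ otherwise.
> 4. Let $\Pi$ be the orthogonal projection onto $K$ eigenvectors of $\hat P$ with the largest absolute eigenvalues.
> 5. For each non-seed $i$, let $T_i$ index the $\min(L,K)$ largest entries of row $i$ of $\Pi Z$, breaking ties by column order. Query the groups in $T_i$, and add $i$ to the matching group if there is one.
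> 6. Put all unmatched samples into one extra cluster.

**Proposition 2.9 (Approximate Recovery).** *On every flat instance and $\varepsilon$-estimate, Algorithm 2 makes at most $3LN$ expected queries and achieves $\mathbb E[\mathrm{NMI}]\ge1-192\,\varepsilon\sqrt L-3/L$.*

#### 2.3.3 Discussion

**Complexity Analysis.** Both algorithms run in polynomial time. Algorithm 1 stores at most one nonzero coefficient per query and needs neither $K$ nor $L$. Algorithm 2 uses both parameters and one eigendecomposition.

**Scope.** The relative-error model reports zero probabilities exactly, but allows arbitrarily correlated errors. The lower bounds concern algorithms whose only side information is $\hat P$, so they do not rule out gains from using raw features as well. Theorem 2.7 concerns the ranking used to place a sample, and is not a bound on a complete run of A3S. We have not optimized the constants or the exponent in (A3), and we report no experiments.

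## 3. Hard Instances

We give a common reduction in Section 3.1, apply it in Sections 3.2 and 3.3, and treat row-local rules in Section 3.4.

### 3.1 Setup

Every construction has $N=L^7$ and $L\le K\le L^2$, so (A3) holds. The posteriors are drawn independently, with $\mathbb E s_c\in[0.6,1.4]\cdot N/K$ for every class. Since $\operatorname{Var}s_c\le\mathbb E s_c$, Chebyshev's inequality shows that (A2) fails with probability at most $100K^2/N=o(1)$.

**Definition 3.1 (Hiding Family).** Draw posteriors and a matrix $\hat P$ at random, and then draw the labels. Fix a set $\mathcal J$ of $J\ge K/2$ classes, with $J$ even, and let $\mathcal H$ be a random set of samples. These form a *$(J,M)$-hiding family* if:

1. with probability $1-o(1)$, the posteriors form an instance, $\hat P$ is an $\varepsilon$-estimate, and $|\mathcal H|\ge M$;
2. given $\hat P$, $\mathcal H$ and the labels outside $\mathcal H$, the labels in $\mathcal H$ are independent and uniform on $\mathcal J$.

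**Lemma 3.2 (Cost of Hidden Labels).** *A $(J,M)$-hiding family implies $\mathcal Q(0.9)=\Omega(J)$ if $M\ge0.49N$, and $\mathcal Q(1)=\Omega(JM/N)$ if $M\ge8K$. If all its posteriors are flat, the same bounds hold for $\mathcal Q_{\rm flat}$.*

For a first example, take $K=J=L$, make every posterior uniform, and let $\mathcal H$ contain all samples. This gives
$$\mathcal Q(0.9)\ge\mathcal Q_{\rm flat}(0.9)=\Omega(L).\tag{1}$$

### 3.2 Hiding Half of the Labels

The idea is to split each posterior into a *hidden* half and a *mask* half. For most pairs, the hidden halves have an inner product that is exactly constant. For the other pairs, the masks overlap enough to absorb the hidden contribution into the permitted error.

**Construction.** Let $m,n,q$ be powers of two with $mn=L/2$ and $2\le q\le n$. Put $z=mq$, and fix a surjective additive map $\varphi:\mathbb F_n\to\mathbb F_q$. The hidden classes are $\mathcal J=[m]\times\mathbb F_n\times\mathbb F_q$, and the mask classes are $\mathbb F_n\times[z]$. Thus $J=Lq/2$ and $K=2J$.

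Sample $i$ draws a uniform slope $a_i\in\mathbb F_n$. Independently, it draws a word $b_i\in\mathbb F_q^m$ whose coordinates are each uniform. Its posterior puts

- mass $1/L$ on each class $(t,\,x,\,\varphi(a_ix)+b_i(t))$, for $t\in[m]$ and $x\in\mathbb F_n$;
- mass $1/(2z)$ on each class of $\{a_i\}\times[z]$.

Each half has total mass $1/2$. Since $z\le L/2$, (A1) holds. Also $\mathbb E s_c=N/K$ for every class.

**Pairwise Probabilities.** If $a_i\ne a_j$, then for each $t$ the equation $\varphi((a_i-a_j)x)=b_j(t)-b_i(t)$ has exactly $n/q$ solutions. If $a_i=a_j$, let $\kappa_{ij}$ count the coordinates in which $b_i$ and $b_j$ agree. We obtain
$$P_{ij}=\begin{cases}\dfrac1{2qL}, & a_i\ne a_j,\\[2mm] \dfrac1{4z}+\dfrac{n\kappa_{ij}}{L^2}=\dfrac1{4z}\Big(1+\dfrac{2q\kappa_{ij}}L\Big), & a_i=a_j.\end{cases}\tag{2}$$
Set $\hat P_{ij}=1/(2qL)$ in the first case and $\hat P_{ij}=1/(4z)$ in the second. This is an $\varepsilon$-estimate whenever $2q\kappa_{ij}\le\varepsilon L$ for all $i\ne j$.

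Let $\mathcal H=\{i:y_i\in\mathcal J\}$. With probability $1-o(1)$ we have $|\mathcal H|\ge0.49N$. The matrix $\hat P$ depends only on the slopes. Given $a_i$ and the event $y_i\in\mathcal J$, the coordinates $t$, $x$ and $\varphi(a_ix)+b_i(t)$ are independent and uniform. Different samples are independent, so the second condition of Definition 3.1 holds.

**General Posteriors.** Suppose $\varepsilon\ge4/L$. Take $m=1$ and $n=L/2$, and let $q$ be the largest power of two not exceeding $\varepsilon L/2$. Then $\kappa_{ij}\le1$, so the estimate is valid, and $J\ge\varepsilon L^2/8$. Lemma 3.2 gives
$$\mathcal Q(0.9)=\Omega(\varepsilon L^2)\qquad\text{for }\varepsilon\ge4/L.\tag{3}$$

**Flat Posteriors.** Suppose $\varepsilon\ge128/\sqrt L$. Let $q=n$ be the largest power of two not exceeding $\varepsilon L/64$. Then $n\ge\sqrt L$ and $m=L/(2n)\le n$. Since $z=L/2$, every posterior is uniform on $L$ classes.

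Let $b_i$ list the values of a uniformly random polynomial of degree less than $32$ at $m$ fixed distinct points of $\mathbb F_n$. The $N$ polynomials are distinct except with probability at most $N^2/n^{32}\le L^{-2}$. When they are distinct, $\kappa_{ij}<32$ and the estimate is valid. Since $J\ge\varepsilon L^2/256$,
$$\mathcal Q_{\rm flat}(0.9)=\Omega(\varepsilon L^2)\qquad\text{for }\varepsilon\ge128/\sqrt L.\tag{4}$$

### 3.3 Hiding a Few Labels

For smaller errors, a flat instance can still hide an $\Omega(\varepsilon)$ fraction of the labels among $\Omega(L^2)$ classes.

**Construction.** Suppose $\varepsilon\ge256/L$. Put $n=L/4$, and let $g$ be the largest power of two not exceeding $\varepsilon n/64$. The hidden classes are $\mathcal J=\mathbb F_n^2$, and the mask classes are $[g]\times[g]\times[n/g]$. A *row* or *column* of the mask is the set of $n$ classes obtained by fixing the first or second coordinate.

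The first $2gN/n$ samples are *special* and the others are *ordinary*.

- An ordinary posterior is uniform on $\{x\}\times\mathbb F_n$, for a uniform $x$.
- A special sample draws a uniform polynomial $f_i$ of degree less than $32$, and puts mass $1/(2n)$ on each class $(x,f_i(x))$. It also spreads mass $1/4$ evenly on a uniform row and mass $1/4$ evenly on a uniform column. The three choices are independent.

All nonzero entries lie in $[1/L,4/L]$. We have $\mathbb E s_c=N/n^2$ for a mask class and $\mathbb E s_c=(1-g/n)N/n^2$ for a hidden class. Since $K=n^2(1+g/n)$ and $g/n\le1/128$, these meet the requirement of Section 3.1.

**Pairwise Probabilities.** For two ordinary samples, $P_{ij}$ does not involve the polynomials. For an ordinary and a special sample, $P_{ij}=1/(2n^2)$. Report these values exactly.

For two special samples, report only the inner product of their masks. Each one's row meets the other's column in $n/g$ classes, so this inner product is at least
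$$2\cdot\frac ng\cdot\frac1{16n^2}=\frac1{8gn}.$$
With probability $1-o(1)$ all polynomials are distinct. The omitted term is then at most $32/(4n^2)$, so the relative error is at most $64g/n\le\varepsilon$.

Let $\mathcal H$ be the special samples with labels in $\mathcal J$. Since $\hat P$ does not depend on the polynomials, these labels are conditionally independent and uniform on $\mathcal J$. Moreover, $|\mathcal H|\ge0.9gN/n\ge8K$ with probability $1-o(1)$. Lemma 3.2 gives
$$\mathcal Q_{\rm flat}(1)=\Omega(gn)=\Omega(\varepsilon L^2)\qquad\text{for }\varepsilon\ge256/L.\tag{5}$$

### 3.4 Case Study for the A3S Scores

We now prove Theorem 2.7. We adjust the masks so that many wrong classes look exactly like the right one.

**Construction.** Use Section 3.2 with $m=1$, $n=L/2$ and $q=z=L/32$. Split $\mathbb F_q$ into equal halves $G_0,G_1$, and fix $\sigma\in\{\pm1\}^z$ with sum zero. On $\{a_i\}\times[z]$, replace the uniform mask by
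$$u_0=\frac{\mathbf 1+\sigma/4}{2z}\quad\text{if }b_i\in G_0,\qquad u_1=\frac{\mathbf 1+\sigma/2}{2z}\quad\text{if }b_i\in G_1.$$
All nonzero entries lie in $[1/L,24/L]$. Hidden classes have $\mathbb E s_c=N/K$, and mask classes have $\mathbb E s_c=(1\pm\frac38)N/K$. The masks satisfy
$$\langle u_0,u_1\rangle=\langle u_0,u_0\rangle+\frac1{64z}=\langle u_0,u_0\rangle+\frac n{L^2}.\tag{6}$$

**Indistinguishable Classes.** Condition on $(a_i,b_i)$ with $b_i\in G_0$. Identify hidden classes with pairs $c=(x,v)$, and write $\beta(c)=v-\varphi(a_ix)$. The set
$$A=\{c\in\mathcal J:\beta(c)\in G_1\cup\{b_i\}\}$$
has at least $nq/2=L^2/128$ elements. It contains every hidden class in the support of $p_i$.

Fix $j\ne i$ and $c\in A$. For every slope $a$, we have $\mathbb P(y_j=c,\ a_j=a)=1/(nqL)$. On this event:

- if $a\ne a_i$, then $P_{ij}=1/(2qL)$;
- if $a=a_i$, then $b_j=\beta(c)$, and (6) gives $P_{ij}=\langle u_0,u_1\rangle$ whether $\beta(c)\in G_1$ or $\beta(c)=b_i$.

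Hence the law of $(y_j,P_{ij})$ is invariant under permutations of $A$. These pairs are independent of one another and of $y_i$.

**Cost.** Append the classes with no member other than $i$ to the end of the rule's order, in random order. By the invariance, the induced order on $A$ is uniform and independent of $y_i$. If $y_i\in\mathcal J$, its expected rank is therefore at least $|A|/2$. The event $\{b_i\in G_0,\ y_i\in\mathcal J\}$ has probability $1/4$, so the unconditional expected rank is at least $L^2/1024$.

The rank equals the number of queries unless $i$ is alone in its class. That event and the failure of (A2) both have probability $o(1)$, and ranks are at most $K\le L^2$. They therefore contribute $o(L^2)$. Averaging over $i$ and over the construction gives a flat instance with cost at least $L^2/2000$. ∎

## 4. Related Work

**Side Information in Active Clustering.** The closest tight analysis we know is by Mazumdar and Saha (2017a). Given the labels, their similarities are independent draws from one of two distributions. They determine the query complexity up to a logarithmic factor in terms of the Hellinger divergence. In their model, averaging over a large class eventually identifies a sample's label. In ours, even exact probabilities leave the label uncertain, and errors need not average out. Their bounds therefore do not apply here.

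Wang et al. (2013) and Vesdapunt et al. (2014) order queries by pairwise probability, and Mazumdar and Saha (2017b) analyze these heuristics under independent similarities. A3S estimates its probabilities following Liu et al. (2022). Teo et al. (2026) study errors in the oracle's answers, which is a different source of difficulty. We know of no earlier tight bound in terms of the relative error of pairwise probabilities.

**Learning from Similarities.** Hsu et al. (2019) and Nguyen et al. (2023) also model pairwise probabilities as inner products of class posteriors, in order to learn from given annotations. The gap between $L$ and $L^2$ resembles the quadratic loss of margin when a kernel is used as a similarity function (Balcan and Blum, 2006; Srebro, 2007). Our results concern oracle queries and quantify the dependence on the error.

**Techniques.** The analysis of Algorithm 1 builds on the perceptron argument of Novikoff (1962). Algorithm 2 follows the idea of regressing a few labels on leading eigenvectors (Belkin and Niyogi, 2004). The constructions use classical orthogonal arrays (Bose and Bush, 1952) and polynomial codes (Reed and Solomon, 1960). Lemma 3.2 is an NMI version of the familiar $\Omega(NK)$ bound. The new ingredients are the masking constructions and the control of accumulated estimation error in the algorithms.

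## 5. Conclusion

For independent labels and large balanced classes, pairwise probabilities with relative error $\varepsilon$ lead to a minimax cost of $\Theta(L+\varepsilon L^2)$ queries per sample. Row-local rankings, including the A3S scores, have worst-case placement cost $\Omega(L^2)$ even with exact probabilities. Feeding cannot-links back into the scores attains the optimal order. It remains open to treat small or strongly unbalanced classes, and to describe the flat case for all NMI targets close to $1$.

## A. Proofs

Let $\Gamma(i)=\{j:P_{ij}>0\}$. By (A1), every positive $P_{ij}$ is at least $1/L^2$. Together with (A2), this gives
$$\sum_jP_{ij}=\sum_cp_i(c)s_c\le\frac{2N}K,\qquad|\Gamma(i)|\le\frac{2L^2N}K.\tag{7}$$
We write $N_c$ for the realized size of class $c$. The variation of information $\mathrm{VI}=\mathbb H(C\mid\Omega)+\mathbb H(\Omega\mid C)$ (Meilă, 2007) satisfies
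$$1-\mathrm{NMI}=\frac{\mathrm{VI}}{\mathbb H(\Omega)+\mathbb H(C)}\ge\frac{\mathrm{VI}}{2\log K+\mathrm{VI}},\tag{8}$$
where the inequality uses $\mathbb H(\Omega)\le\mathbb H(C)+\mathrm{VI}$.

### A.1 Proof of Lemma 3.2

**Revealing Labels.** Consider an algorithm that makes at most $Q$ queries. Give it $\mathcal H$ and all labels outside $\mathcal H$. Also reveal the label of a sample in $\mathcal H$ as soon as it takes part in a must-link or in $J/2$ queries. Let $\mathcal U\subseteq\mathcal H$ be the unrevealed samples. Let $\mathcal T$ be everything seen so far, including $\hat P$ and the random bits.

Given $\mathcal T$, the labels on $\mathcal U$ are uniform over the assignments in $\mathcal J^{\mathcal U}$ that respect the recorded cannot-links. Each sample in $\mathcal U$ has fewer than $J/2$ such constraints. Conditioning on all other labels shows that a query with an endpoint in $\mathcal U$ returns a must-link with probability at most $2/J$.

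Must-links therefore reveal at most $4Q/J$ labels in expectation. The counting rule reveals at most another $2Q/(J/2)$. Assigning the labels on $\mathcal U$ one at a time shows that at least $(J/2)^{|\mathcal U|}$ assignments remain. At termination, the label vector $Y$ thus satisfies
$$\mathbb E|\mathcal H\setminus\mathcal U|\le\frac{8Q}J,\qquad\max_y\mathbb P(Y=y\mid\mathcal T)\le(K/4)^{-|\mathcal U|}.\tag{9}$$

**Counting Nearby Labelings.** We claim that for every clustering $\Omega$,
$$\#\{y\in[K]^N:\mathrm{VI}\le v\}\le2^NK^{K^2}e^{Nv}.\tag{10}$$
A labeling cuts the clusters of $\Omega$ into $k$ nonempty parts, each the intersection of a cluster and a class. List the part sizes by cluster and then by class. The list is a composition of $N$, so there are at most $2^N$ possibilities. It determines $k$ and $\mathbb H(C\mid\Omega)$.

For a given list, the entropy bound on multinomial coefficients allows at most $e^{N\mathbb H(C\mid\Omega)}$ ways to form the parts. There are at most $K^k$ ways to assign their classes.

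A part of size $r$ in class $c$ contributes $r\log(N_c/r)$ to $N\mathbb H(\Omega\mid C)$. This is at least $\log K$ unless $r>N_c/K$, and each class has at most $K$ such large parts. Hence $K^k\le K^{K^2}e^{N\mathbb H(\Omega\mid C)}$. If some labeling with the given list has $\mathrm{VI}\le v$, that list therefore accounts for at most $K^{K^2}e^{Nv}$ labelings. This proves (10).

**Putting Together.** Take an algorithm with worst-case expected cost at most $\rho N$. Run it on the hiding family, and stop it with an arbitrary output if it would exceed $Q=100\rho N$ queries. On a valid input this happens with probability at most $0.01$.

Suppose first that $M\ge0.49N$, that the algorithm guarantees expected NMI $0.9$, and that $\rho\le J/(2\cdot10^6)$. The stopped algorithm has expected NMI at least $0.89-o(1)$. By (9) and Markov's inequality, $|\mathcal U|\ge0.45N$ with probability at least $0.99-o(1)$. On this event, (9) and (10) give
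$$\mathbb P(\mathrm{VI}\le0.4\log K\mid\mathcal T)\le2^NK^{K^2+0.4N}(K/4)^{-0.45N}=o(1),$$
because $K\ge L$ and $K^2=o(N)$. By (8), $\mathrm{VI}>0.4\log K$ implies $\mathrm{NMI}\le5/6$. The expected NMI is thus at most $0.99\cdot\frac56+0.01+o(1)<0.84$, a contradiction.

Suppose next that $M\ge8K$, that the algorithm recovers $C$ exactly, and that $\rho\le JM/(10^4N)$. By (9), $|\mathcal U|\ge M/2$ with probability at least $0.84-o(1)$. At most $K^K$ labelings induce any one clustering. On this event the conditional success probability is therefore at most $K^K(K/4)^{-4K}=o(1)$. But the stopped algorithm succeeds with probability at least $0.99-o(1)$, again a contradiction.

If the family is flat, the argument uses the algorithm's guarantees only on flat instances. ∎

### A.2 Proof of Proposition 2.8

If $y_i=y_j$, then $P_{ij}>0$ and hence $\hat P_{ij}>0$. An existing group of the correct class is therefore always a candidate, so the output is $C$. We identify groups with their classes.

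Let $r_i=|B_i|$, with $B_i=\emptyset$ if $i$ opens a group. Let $d_i$ be the number of candidates for $i$, and put
$$R=\sum_ir_i,\qquad\Delta=\sum_id_i^2.$$
At most $K$ samples open groups. By Cauchy–Schwarz, the number of queries is at most
$$R+N+\sqrt{K\Delta}.\tag{11}$$

**Error in the Scores.** Define the exact score $S_i^*(c)=\sum_{j\text{ earlier}}\alpha_{jc}P_{ij}$. Since $\varepsilon\le1/2$,
$$P_{ij}\le\frac{\hat P_{ij}}{1-\varepsilon}\le(1+4\varepsilon)P_{ij},\qquad(1-2\varepsilon)P_{ij}\le\frac{\hat P_{ij}}{1+\varepsilon}\le P_{ij}.$$
Therefore
$$S_i^*(c)\le S_i(c)\le S_i^*(c)+4\varepsilon\sum_j|\alpha_{jc}|P_{ij}.$$
Every $c\in B_i$ has $S_i(c)\ge S_i(y_i)$. Using $\|\alpha_j\|_1=2r_j$, we get
$$\langle\alpha_i,S_i^*\rangle=\sum_{c\in B_i}\big(S_i^*(y_i)-S_i^*(c)\big)\le8\varepsilon\sum_jr_jP_{ij}.\tag{12}$$

**Potential.** Consider the $K\times K$ matrix $W=\sum_j\alpha_jp_j^\top$, built in processing order. Adding sample $i$ changes $\|W\|_F^2$ by
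$$2\langle\alpha_i,S_i^*\rangle+(r_i^2+r_i)\|p_i\|_2^2.$$
The last term is at most $d_i^2$. Summing over $i$, and applying (12) and (7), yields
$$\|W\|_F^2\le\frac{32\varepsilon RN}K+\Delta.$$
On the other hand, (A1) gives
$$\operatorname{tr}W=\sum_i\sum_{c\in B_i}\big(p_i(y_i)-p_i(c)\big)\ge\frac RL-N.$$
Since $\operatorname{tr}W\le\sqrt K\,\|W\|_F$, it follows that
$$R\le LN+\sqrt{32\varepsilon L^2NR}+L\sqrt{K\Delta}.$$
The middle term is at most $R/2+16\varepsilon L^2N$. Hence
$$R\le2LN+32\varepsilon L^2N+2L\sqrt{K\Delta}.\tag{13}$$

**Number of Candidates.** Given the labels, the representatives are independent uniform members of their classes, because the order is random. So $d_i$ is bounded by a sum of conditionally independent indicators with total mean
$$\mu_i=\sum_{j\in\Gamma(i)}\frac1{N_{y_j}}.$$
This gives $\mathbb E d_i^2\le\mathbb E\mu_i^2+\mathbb E\mu_i$.

Given $y_j$, we have $N_{y_j}=1+X$, where $X$ is a sum of independent indicators with mean $\lambda\ge N/(2K)-1\ge N/(4K)$. Then
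$$\mathbb E\frac1{(1+X)^2}\le\mathbb E\frac2{(1+X)(2+X)}=2\int_0^1u\,\mathbb E(1-u)^X\,du\le2\int_0^\infty ue^{-\lambda u}\,du\le\frac{32K^2}{N^2}.$$
By Cauchy–Schwarz and (7), $\mathbb E\mu_i^2\le128L^4$. Consequently $\mathbb E d_i^2\le144L^4$, and (A3) gives
$$\mathbb E\sqrt{K\Delta}\le12L^2\sqrt{KN}\le12N.$$

**Putting Together.** By (11) and (13), the expected number of queries is at most
$$(26L+13+32\varepsilon L^2)N\le(27L+32\varepsilon L^2)N.\qquad∎$$

### A.3 Proof of Proposition 2.9

We take $L\ge1024$. Flatness implies $K\ge L/32\ge\sqrt L$.

**Queries.** The seeds are grouped correctly, as in Appendix A.2. Whether $i$ is a seed is independent of the representatives chosen before it. There are at most $K$ representatives, so (7) bounds the expected cost of the seeds by
$$\frac1L\cdot K\cdot\frac{2L^2N}K=2LN.$$
The other samples cost at most $LN$ in total.

**Estimating the Posteriors.** Let $\Phi$ have rows $p_i$, so that $P=\Phi\Phi^\top$ has rank at most $K$. Let $E=\hat P-P$. Flatness gives $P_{ij}\le32/L$, including on the diagonal. By (7),
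$$\|E\|_F^2\le\varepsilon^2\cdot\frac{32}L\cdot\frac{2N^2}K+\frac{32^2N}{L^2}.$$

The Eckart–Young (1936) theorem says that keeping the $K$ largest singular values gives a best approximation of rank at most $K$ in Frobenius norm. Comparing with $P$ gives $\|(I-\Pi)\hat P(I-\Pi)\|_F\le\|E\|_F$. The matrix $(I-\Pi)P(I-\Pi)$ therefore has Frobenius norm at most $2\|E\|_F$, and its rank is at most $K$. Using (A3),
$$\|(I-\Pi)\Phi\|_F^2=\operatorname{tr}\big((I-\Pi)P(I-\Pi)\big)\le2\sqrt K\,\|E\|_F\le\frac{16\varepsilon N}{\sqrt L}+\frac{64N}{L^3}.$$

For the analysis, index the columns of $Z$ by the true classes. Its rows are then independent, with $\mathbb E Z_i=p_i$ and $\mathbb E\|Z_i-p_i\|_2^2\le L$. Since $\Pi$ is fixed,
$$\mathbb E\|\Pi(Z-\Phi)\|_F^2\le L\operatorname{tr}\Pi=KL\le N/L^3.$$
The two errors are orthogonal. Thus $\hat\Phi=\Pi Z$ satisfies
$$\mathbb E\|\hat\Phi-\Phi\|_F^2\le\frac{16\varepsilon N}{\sqrt L}+\frac{65N}{L^3}.\tag{14}$$

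**Unmatched Samples.** The support of $p_i$ has at most $\min(L,K)=|T_i|$ elements. We can therefore pair each supported class $c\notin T_i$ with a distinct unsupported class $c'\in T_i$. Since $\hat\Phi_{ic'}\ge\hat\Phi_{ic}$,
$$\big(p_i(c)-\hat\Phi_{ic}\big)^2+\hat\Phi_{ic'}^2\ge\frac{p_i(c)^2}2\ge\frac{p_i(c)}{2L}.$$
Given the seeds and their labels, the label of a non-seed still has law $p_i$. It falls outside $T_i$ with conditional probability at most $2L\|\hat\Phi_i-p_i\|_2^2$.

The only other way to remain unmatched is to belong to a class without a seed. The expected number of such samples is
$$\mathbb E\sum_cN_c(1-1/L)^{N_c}\le KL\le N/L^3.$$
By (14), the unmatched fraction $\eta$ satisfies
$$\mathbb E\eta\le32\varepsilon\sqrt L+131/L^2.\tag{15}$$

**From Unmatched Samples to NMI.** Only the extra cluster can be impure, so $\mathbb H(C\mid\Omega)\le\eta\log K$. A sample's class and whether it was matched determine its cluster. Hence $\mathbb H(\Omega\mid C)$ is at most the binary entropy of $\eta$. By Gibbs' inequality, that entropy is at most $\eta\log L+2/L$. It follows that
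$$\mathrm{VI}\le3\eta\log K+2/L.$$

By (A2) and Chebyshev's inequality, every class has at most $N/\sqrt K$ samples, except with probability at most $4K/N\le4/L^4$. In that case $\mathbb H(C)\ge\frac12\log K$, and the identity in (8) gives $1-\mathrm{NMI}\le6\eta+2/L$. Together with (15),
$$\mathbb E[1-\mathrm{NMI}]\le192\,\varepsilon\sqrt L+\frac{786}{L^2}+\frac2L+\frac4{L^4}\le192\,\varepsilon\sqrt L+\frac3L.\qquad∎$$

### A.4 Proof of Theorems 2.5 and 2.6

Both complexities are nondecreasing in $\nu$, and $\mathcal Q_{\rm flat}\le\mathcal Q$. Proposition 2.8 gives the upper bounds in Theorem 2.5 and in parts 1 and 2 of Theorem 2.6. In part 2 we have $\varepsilon L^2\ge L$. Proposition 2.9 gives the upper bound in part 3.

For the lower bounds, note that $L+\varepsilon L^2=O(L)$ whenever $\varepsilon<256/L$. Theorem 2.5 then follows from (1) and (3). Part 1 of Theorem 2.6 follows from (1) and (5), part 2 from (4), and part 3 from (1). ∎
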